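# One Forecast for All Convex Exposure Penalties: Near-Optimal Log-Wealth Regret by Dyadic Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online portfolio selection when learning is separated from risk control. Each day a forecaster publishes a distribution for the relative prices of $n$ stocks. Each investor then maximizes her expected log return minus a penalty that the forecaster never sees. We give an explicit deterministic forecast under which all such investors simultaneously have regret $O(n\log^3T)$ against their best penalized constant rebalanced portfolios. The penalty may be any closed convex function that is finite at some strictly positive portfolio, and the market may be any sequence of nonnegative, nonzero vectors. For $T\ge2n$ the regret is within a factor $O(\log^2T)$ of the optimum for a single unpenalized investor.

The forecast is a smoothed empirical distribution in which past days carry data-independent weights between $1/2$ and $1$. With equal weights the regret can be $T^{1/15}$ on $O(\log T)$ stocks. As a special case, the weights make log-barrier follow-the-regularized-leader, whose regret is known to be exponential in $n$, nearly optimal.

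## 1 Introduction

Risk control usually enters online portfolio selection [Cover, 1991] by being built into the learning algorithm. Johnson and Banerjee [2015] constrain the exposure to each industry sector inside a proximal update. Uziel and El-Yaniv [2016] penalize it inside a Newton update and obtain logarithmic regret when gradients are bounded. In both cases, what is learned depends on the grouping of the stocks and on the strength of the penalty. An investor with a different view of risk needs a different learner.

Classical portfolio theory divides the work differently. One first estimates the distribution of returns, and each investor then optimizes against that estimate under her own restrictions. We ask whether this division survives in an adversarial market. Is there one sequence of return distributions whose growth-optimal portfolios are universal under every convex penalty?

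The natural candidate is the empirical distribution, padded with fictitious days on which only one stock survives. It fails even without a penalty. The resulting strategy is follow-the-regularized-leader with the log barrier (LB-FTRL), whose regret is exponential in the number of stocks [Zimmert et al., 2022].

We show that a small change answers the question affirmatively: *whenever a dyadic block of days is completed, multiply the weights of its days by $1-1/(2\log_2T)$.* With $O(\log^2T)$ fictitious days per stock, the regret becomes $O(n\log^3T)$ for all closed convex penalties that admit a strictly positive portfolio. The bound depends neither on the size of the penalty nor on a bound on the gradients.

### 1.1 Online Portfolio Selection

There are $n\ge2$ stocks. A *portfolio* is a point of the probability simplex $\mathcal B\subset\mathbb R^n$, and $\mathcal B^\circ$ is the set of portfolios with strictly positive coordinates. On day $t$ the investor chooses $b_t\in\mathcal B$. The market then reveals a vector of relative prices $X_t\in\mathbb R^n_{\ge0}\setminus\{0\}$, and her wealth is multiplied by $\langle b_t,X_t\rangle$. We assume nothing else about the market.

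Cover's regret compares her log wealth after $T$ days with that of the best fixed portfolio. Its minimax value is of order $n\log(T/n)$ for $T\ge2n$ [Ordentlich and Cover, 1998].

We write $e_1,\dots,e_n$ for the unit vectors and $\mathbf 1$ for the all-ones vector. Logarithms are natural unless a base is shown.

### 1.2 Risk Control from a Common Forecast

A *penalty* is a convex, lower semicontinuous function $r:\mathcal B\to\mathbb R\cup\{+\infty\}$ that is finite at some point of $\mathcal B^\circ$. Infinite values encode constraints. Our guiding example is the sector penalty of a grouping $\mathcal G$,
$$
\lambda L^{\mathcal G}_{(\infty,1)}(b)=\lambda\max_{g\in\mathcal G}\sum_{i\in g}b_i .
$$

We also allow utilities that are comparable to the logarithm. For $a\in(0,1]$, let $\mathcal U_a$ consist of the functions $U:(0,\infty)\to\mathbb R$ such that $U-a\log$ is concave and nondecreasing, and $\log-\,U$ is nondecreasing. Such a function extends continuously by $U(0)=-\infty$ and satisfies
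$$
0\le U(z')-U(z)\le\log(z'/z)\qquad(0<z\le z').\tag{1}
$$
The main case is $U=\log$ with $a=1$.

A *forecaster* uses $X_1,\dots,X_{t-1}$ to publish a distribution $p_t$ on market vectors. The investor $(U,r)$ takes it at face value and plays
$$
b_t=\arg\min_{b\in\mathcal B}\Big\{\mathbb E_{X\sim p_t}\big[-U(\langle b,X\rangle)\big]+r(b)\Big\}.\tag{2}
$$
With $f_t(b)\triangleq-U(\langle b,X_t\rangle)$, her regret after $\tau$ days is
$$
\mathbf{Regret}_\tau(U,r)\triangleq\sum_{t=1}^\tau\big(f_t(b_t)+r(b_t)\big)-\min_{u\in\mathcal B}\sum_{t=1}^\tau\big(f_t(u)+r(u)\big).
$$
For $U=\log$ and the sector penalty, this is the criterion of Uziel and El-Yaniv [2016]. Our forecaster must make it small for all pairs $(U,r)$ at once.

### 1.3 Related Work and Contributions

Agarwal and Hazan [2005] analyzed LB-FTRL and obtained regret $O(n\log^nT)$ in unrestricted markets. Van Erven et al. [2020] conjectured the bound $O(n\log T)$. Zimmert et al. [2022] refuted the conjecture with a lower bound of $\Omega(2^n\log T\log\log T)$ for large $T$.

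Other efficient algorithms achieve regret polynomial in $n$ and $\log T$ by reacting to their own iterates. They use increasing learning rates [Luo et al., 2018], linear biases and restarts [Zimmert et al., 2022], or a volumetric barrier [Jézéquel et al., 2022]. The last of these attains $O(n\log(T+n))$. Jouanne et al. [2026] reach the same order at a cost per day independent of $T$, using discounts triggered by the motion of the iterate. For a single unpenalized investor, these two bounds are better than ours by a factor of $\log^2T$. However, the corrections in all these algorithms depend on the investor's portfolio, so they do not supply a common forecast.

Forecasting for unknown decision makers is studied under the name U-calibration [Kleinberg et al., 2023]. Logarithmic rates are known for several classes of losses [Luo et al., 2024; Frongillo et al., 2026]. A recent algorithm is within a factor $O(K\log T)$ of minimax for every proper loss on $K$ outcomes [arXiv:2612.25866]. These results concern finite outcome sets. Here the losses are unbounded, the outcomes form a continuum, and even a coarse discretization has $K$ exponential in $n$.

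Our main result is Theorem 2. To our knowledge it gives the first forecast with regret polynomial in $n$ and $\log T$ under all penalties. It also appears to be new for $r=0$, where it says that the log-optimal portfolio of a smoothed sample with *fixed* weights has near-optimal regret. Corollary 2 applies the same weights to groupings that change daily, an extension that Uziel and El-Yaniv asked for. Proposition 1 adapts the construction of Zimmert et al. to show that extra smoothing cannot replace the weights.

Several ingredients are borrowed. Log-determinant potentials are standard for exp-concave losses [Hazan et al., 2007], and ours is essentially that of Jézéquel et al. [2022], used here only in the analysis. Paying for instability with a negative regret term follows Luo et al. [2018]. Obtaining a signed term by filtering the past was suggested by the multipliers of Zames and Falb [1968]. The summation over scales is in the style of the Rademacher–Menshov inequality.

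The new steps are two. The reweighting earns a rebate for the investor's motion at every time scale (Lemma 4). That same motion controls the whole error caused by evaluating the potential at a moving point (Lemmas 5 and 6).

## 2 Dyadically Reweighted Forecasting Procedure

Let $T=2^J$ with $J\ge2$. A *block* of level $j\in\{0,\dots,J\}$ is a set of days $I=\{\alpha+1,\dots,\beta\}\subseteq\{1,\dots,T\}$ such that $\beta-\alpha=2^j$ and $2^j$ divides $\alpha$. We write $\alpha(I)$ and $\beta(I)$ for these two numbers. If $j\ge1$, the first and second halves of $I$ are denoted $I^-$ and $I^+$. Let $[X]$ denote a unit mass at $X$.

---

**Algorithm 1** Dyadically Reweighted Forecast (**DRF**)

1. **Input:** $n$, $T=2^J$, $a\in(0,1]$.
2. **Initialize:** $\varepsilon=\frac1{2J}$, $\;q=1-\varepsilon$, $\;m=\lceil6300J^2/a^2\rceil$, $\;M=mn$.
3. **For** $t=1,\dots,T$:
   - **Publish** $\;p_t\propto m\sum_{i=1}^n[e_i]+[\mathbf 1]+\sum_{s=1}^{t-1}w_s[X_s]$.
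   - **Receive** $X_t$ and set $w_t=1$.
   - **Update:** for each block $I$ of level at least $1$ that ends on day $t$, multiply $w_s$ by $q$ for all $s\in I$.

---

Let $w_{s,t}$ be the value of $w_s$ at the start of day $t$. It equals $q^j$, where $j$ is the level of the longest block that contains $s$ and ends before $t$. On day 8, for example, the weights are $(q^2,q^2,q^2,q^2,q,q,1)$. All weights lie in $[\frac12,1]$, because $q^J\ge1-J\varepsilon=\frac12$.

We analyze a rule slightly more general than (2). Let $U\in\mathcal U_a$, and let $r_0,r_1,\dots,r_T$ be penalties that are finite at a common point of $\mathcal B^\circ$. Put
$$
h_t\triangleq f_t+r_t,\qquad
\Psi(b)\triangleq-m\sum_{i=1}^nU(\langle b,e_i\rangle)+r_0(b),\qquad
G_t\triangleq\Psi+\sum_{s=1}^{t-1}w_{s,t}h_s .
$$
The *reweighted leader* plays
$$
b_t=\arg\min_{b\in\mathcal B}\{G_t(b)+r_t(b)\}.\tag{3}
$$
If $r_0=Mr$ and $r_1=\dots=r_T=r$, the objective in (3) is a positive multiple of the objective in (2), plus a constant. The two rules then coincide. The atom $[\mathbf 1]$ accounts for the last copy of $r$.

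### 2.1 Regret Analysis

We treat the smoothing as $M$ fictitious days $s=1-M,\dots,0$, on which each $e_i$ occurs $m$ times as the market vector $X_s$. Sums written $\sum_{s\le t}$ include these days.

Let $\varphi(\delta)\triangleq\min\{\delta^2,|\delta|\}$. For $b,b'\in\mathcal B^\circ$ and $t\ge0$, define
$$
D_t(b,b')\triangleq\sum_{s\le t}\varphi\left(\log\frac{\langle b,X_s\rangle}{\langle b',X_s\rangle}\right).
$$
This quantity is symmetric in $b,b'$ and nondecreasing in $t$. The function $\sqrt\varphi$ is concave and nondecreasing in $|\delta|$ and vanishes at $0$, so it is subadditive. Hence
$$
D_t(b,b'')\le2D_t(b,b')+2D_t(b',b'').\tag{4}
$$

We also define
$$
H_t(b)\triangleq\sum_{s\le t}\frac{X_sX_s^\top}{\langle b,X_s\rangle^2},\qquad
\Lambda_I(b)\triangleq\log\frac{\det H_{\beta(I)}(b)}{\det H_{\alpha(I)}(b)} .
$$
Then $\Lambda_I\ge0$ and $\Lambda_I=\Lambda_{I^-}+\Lambda_{I^+}$. Finally, let $\kappa\triangleq a/6$ and $[T]\triangleq\{1,\dots,T\}$.

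We begin with two basic lemmas.

**Lemma 1.** *Let $F(b)=-\sum_{s\le t}\omega_sU(\langle b,X_s\rangle)+g(b)$, where $t\ge0$, all $\omega_s\ge\frac12$, and $g$ is a penalty. Then $F$ has a unique minimizer $b^*$, which lies in $\mathcal B^\circ$, and*
$$
F(b)-F(b^*)\ge\kappa D_t(b,b^*)\qquad\text{for all }b\in\mathcal B^\circ .
$$

*Proof.* The function $F$ is lower semicontinuous, finite somewhere, and infinite outside $\mathcal B^\circ$. So it has a minimizer $b^*\in\mathcal B^\circ$.

Let $F_0(b)=-\frac a2\sum_{s\le t}\log\langle b,X_s\rangle$. By the definition of $\mathcal U_a$, the function $F_1=F-F_0$ is convex on $\mathcal B^\circ$. Optimality of $b^*$ along the segment to $b$ therefore gives
$$
F_1(b)-F_1(b^*)\ge-\langle\nabla F_0(b^*),b-b^*\rangle .
$$
With $\delta_s=\log(\langle b,X_s\rangle/\langle b^*,X_s\rangle)$, it follows that
$$
F(b)-F(b^*)\ge\frac a2\sum_{s\le t}\big(e^{\delta_s}-1-\delta_s\big).
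$$
For $\delta\ge-1$ we have $e^\delta-1-\delta\ge\delta^2/2+\delta^3/6\ge\delta^2/3$. For $\delta\le-1$, convexity then gives $e^\delta-1-\delta\ge|\delta|/3$. This proves the inequality, which in turn implies uniqueness. ∎

**Lemma 2.** *For $b\in\mathcal B^\circ$, $t\ge0$ and any market vector $X$,*
$$
\frac{X^\top H_t(b)^{-1}X}{\langle b,X\rangle^2}\le\frac1m,
\qquad\text{and}\qquad
\Lambda_{[T]}(b)\le n\log\Big(1+\frac TM\Big).
$$

*Proof.* We have $H_t(b)\succeq H_0(b)=m\,\mathrm{diag}(b)^{-2}$. If $x_i$ are the coordinates of $X$, then $\sum_ib_i^2x_i^2\le\langle b,X\rangle^2$. This gives the first claim. It follows that $\mathrm{tr}(H_0^{-1}H_T)\le n+T/m$. The second claim is the AM–GM inequality for the eigenvalues of $H_0^{-1}H_T$. ∎

To a block $I$ of level $j$ we attach the functions
$$
G_I\triangleq G_{\alpha(I)+1},\qquad Z_I\triangleq q^j\sum_{t\in I}h_t .
$$
For $j\ge1$ they satisfy
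$$
G_{I^-}=G_I,\qquad G_{I^+}=G_I+Z_{I^-},\qquad Z_I=q\,(Z_{I^-}+Z_{I^+}).\tag{5}
$$
To see the middle identity, note that a block ending within $I^-$ is contained in $I^-$. So the weights of earlier days do not change during $I^-$, and at its end each of its days has weight $q^{j-1}$.

Define the *opening portfolio*, the *closing portfolio* and the *value* of $I$ by
$$
o_I\triangleq\arg\min G_I,\qquad c_I\triangleq\arg\min(G_I+Z_I),\qquad V_I\triangleq\min(G_I+Z_I)-\min G_I .
$$
Lemma 1 applies to $G_I$ with $t=\alpha(I)$, and to $G_I+Z_I$ with $t=\beta(I)$. By (5),
$$
o_{I^+}=c_{I^-}.\tag{6}
$$
For $I=\{t\}$ we abbreviate to $o_t$, $c_t$, $V_t$ and $\Lambda_t$.

**Lemma 3.** *For every day $t$,*
$$
V_t\ge h_t(b_t)-\frac1\kappa\Lambda_t(c_t)+\frac\kappa4D_{t-1}(o_t,c_t).
$$

*Proof.* Let $F=G_t+r_t$, so that $b_t$ minimizes $F$ and $c_t$ minimizes $F+f_t$. Put
$$
\delta_s=\log\frac{\langle b_t,X_s\rangle}{\langle c_t,X_s\rangle},\qquad D=D_{t-1}(b_t,c_t),\qquad\rho=\max_{s\le0}|\delta_s| .
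$$
Then $e^{-\rho}c_t\le b_t\le e^\rho c_t$ coordinatewise, so $|\delta_s|\le\rho$ for all $s\le t$. By Lemma 1, the optimality of $c_t$, and (1),
$$
\kappa m\varphi(\rho)\le\kappa D\le F(c_t)-F(b_t)\le f_t(b_t)-f_t(c_t)\le|\delta_t|\le\rho .\tag{7}
$$
Since $\kappa m\ge100$, this forces $\rho\le1/100$. In particular $D=\sum_{s\le t-1}\delta_s^2$.

Let $\sigma=X_t^\top H_{t-1}(c_t)^{-1}X_t/\langle c_t,X_t\rangle^2$. By Lemma 2, $\Lambda_t(c_t)=\log(1+\sigma)\ge\sigma/(1+1/m)$. The Cauchy–Schwarz inequality gives
$$
(e^{\delta_t}-1)^2=\frac{\langle b_t-c_t,X_t\rangle^2}{\langle c_t,X_t\rangle^2}
\le\sigma\,(b_t-c_t)^\top H_{t-1}(c_t)(b_t-c_t)=\sigma\sum_{s\le t-1}(e^{\delta_s}-1)^2 .
$$
Using $e^{-\rho}|\delta_s|\le|e^{\delta_s}-1|\le e^\rho|\delta_s|$, we obtain $\delta_t^2\le e^{4\rho}\sigma D\le2\Lambda_t(c_t)D$. Therefore
$$
|\delta_t|\le\frac1\kappa\Lambda_t(c_t)+\frac\kappa2D .
$$
Combining this with (7) and Lemma 1,
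$$
\begin{aligned}
V_t&=\big[F(c_t)-F(b_t)\big]+\big[G_t(b_t)-G_t(o_t)\big]+r_t(b_t)+f_t(c_t)\\
&\ge\kappa D+\kappa D_{t-1}(o_t,b_t)+h_t(b_t)-|\delta_t|\\
&\ge h_t(b_t)-\frac1\kappa\Lambda_t(c_t)+\frac\kappa2\big(D+D_{t-1}(o_t,b_t)\big).
\end{aligned}
$$
Now apply (4). ∎

We measure the investor's motion over all time scales by
$$
Q\triangleq2\sum_ID_{\alpha(I)}(o_I,c_I)+3\sum_{I:\,|I|\ge2}D_{\beta(I)}(c_{I^+},c_I),
$$
where the sums run over blocks. We never bound $Q$. It appears with opposite signs in Lemmas 4 and 6, and cancels.

**Lemma 4.** *For every $u\in\mathcal B^\circ$ at which $r_0,\dots,r_T$ are finite,*
$$
\sum_{t=1}^T\big(h_t(b_t)-h_t(u)\big)\le2\big(\Psi(u)-\min\Psi\big)+\frac1\kappa\sum_{t=1}^T\Lambda_t(c_t)-\frac{\kappa}{4J}\,Q .
$$

*Proof.* Let $I$ have level $j\ge1$, and let $F=G_{I^+}+Z_{I^+}$. Its minimizer is $c_{I^+}$. By (5),
$$
\min F-\min G_I=V_{I^-}+V_{I^+},\qquad G_I+Z_I=qF+\varepsilon G_I .
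$$
Evaluating the second identity at $c_I$ gives $V_I=q(V_{I^-}+V_{I^+})+\gamma_I$, where
$$
\begin{aligned}
\gamma_I&=q\big[F(c_I)-\min F\big]+\varepsilon\big[G_I(c_I)-\min G_I\big]\\
&\ge\kappa q\,D_{\beta(I)}(c_{I^+},c_I)+\kappa\varepsilon\,D_{\alpha(I)}(o_I,c_I)
\end{aligned}
$$
by Lemma 1. Since $\gamma_I\ge0$,
$$
q^{-j}V_I\ge q^{-(j-1)}(V_{I^-}+V_{I^+})+\gamma_I .
$$
Sum this over all blocks of level at least $1$, and apply Lemma 3 to the single days. As $\frac14\ge\varepsilon$ and $q\ge\frac32\varepsilon$, we get
$$
q^{-J}V_{[T]}\ge\sum_{t=1}^TV_t+\sum_{|I|\ge2}\gamma_I
\ge\sum_{t=1}^Th_t(b_t)-\frac1\kappa\sum_{t=1}^T\Lambda_t(c_t)+\frac{\kappa\varepsilon}2Q .
$$
On the other hand, $V_{[T]}\le\Psi(u)-\min\Psi+q^J\sum_th_t(u)$. The claim follows from $q^{-J}\le2$ and $\varepsilon=1/(2J)$. ∎

If all the $c_t$ were equal, $\sum_t\Lambda_t(c_t)$ would telescope. The next lemma bounds the cost of changing the point at which $\Lambda_I$ is evaluated. Its constants depend neither on $n$ nor on the length of $I$.

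**Lemma 5.** *For every block $I$ and all $b,b'\in\mathcal B^\circ$,*
$$
\Lambda_I(b')\le e^{1/J}\Big(\Lambda_I(b)+\frac{16J}mD_{\beta(I)}(b,b')\Big).
$$

*Proof.* Write $\alpha=\alpha(I)$ and $\beta=\beta(I)$. For $\theta\in[0,1]$ put
$$
b(\theta)=(1-\theta)b+\theta b',\qquad y_s(\theta)=\log\langle b(\theta),X_s\rangle,\qquad\Lambda(\theta)=\Lambda_I(b(\theta)).
$$
All matrices below are evaluated at $b(\theta)$. Let
$$
\sigma_{s,t}=\frac{X_s^\top H_t^{-1}X_s}{\langle b(\theta),X_s\rangle^2}\quad(s\le t),\qquad\sigma_{s,t}=0\quad(s>t),\qquad\pi_s=\sigma_{s,\beta}-\sigma_{s,\alpha}.
$$
Differentiating the two log determinants gives
$$
\Lambda'(\theta)=-2\sum_{s\le\beta}\pi_s\,y_s'(\theta).
$$

We need two bounds on $\pi$. First, $|\pi_s|\le1/m$ by Lemma 2. Second, $\sum_s\sigma_{s,t}=n$ for each $t$, so $\sum_s\pi_s=0$. Moreover $\pi_s\ge0$ for $s\in I$, while $\pi_s\le0$ for $s\le\alpha$ because $H_\beta\succeq H_\alpha$. Hence
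$$
\sum_s|\pi_s|=2\sum_{s\in I}\sigma_{s,\beta}=2\big(n-\mathrm{tr}(H_\beta^{-1}H_\alpha)\big)\le2\Lambda(\theta).
$$
The last step applies $1-\mu\le-\log\mu$ to the eigenvalues of $H_\beta^{-1}H_\alpha$.

Let $\eta=1/(8J)$ and $\delta_s=y_s(1)-y_s(0)$. If $|\delta_s|\le\eta$, then $|y_s'(\theta)|\le e^\eta-1\le2\eta$ for all $\theta$. We use the second bound on $\pi$ for these days and the first bound for the others:
$$
\Lambda'(\theta)\le8\eta\,\Lambda(\theta)+\frac2m\sum_{s\le\beta:\,|\delta_s|>\eta}|y_s'(\theta)| .
$$
Each $y_s$ is monotone. So if $|\delta_s|>\eta$, then $\int_0^1|y_s'|=|\delta_s|\le\varphi(\delta_s)/\eta$. Grönwall's inequality now yields
$$
\Lambda(1)\le e^{8\eta}\Big(\Lambda(0)+\frac2{m\eta}D_\beta(b,b')\Big),
$$
which is the claim. ∎

**Lemma 6.**
$$
\sum_{t=1}^T\Lambda_t(c_t)\le e\,n\log\Big(1+\frac TM\Big)+\frac{16eJ}m\,Q .
$$

*Proof.* Let $I$ have level at least $1$. Apply Lemma 5 to each half of $I$, with $b=c_I$, and add:
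$$
\Lambda_{I^-}(c_{I^-})+\Lambda_{I^+}(c_{I^+})\le e^{1/J}\Big(\Lambda_I(c_I)+\frac{16J}mE_I\Big),
$$
where $E_I=D_{\beta(I^-)}(c_{I^-},c_I)+D_{\beta(I)}(c_{I^+},c_I)$. Since $\beta(I^-)=\alpha(I^+)\le\beta(I)$, relations (4) and (6) give
$$
E_I\le2D_{\alpha(I^+)}(o_{I^+},c_{I^+})+3D_{\beta(I)}(c_{I^+},c_I).
$$
Thus $\sum_IE_I\le Q$.

Let $S_j$ be the sum of $\Lambda_I(c_I)$ over the blocks of level $j$. We have shown that
$$
S_{j-1}\le e^{1/J}\Big(S_j+\frac{16J}m\sum_{|I|=2^j}E_I\Big).
$$
Iterating over $j=1,\dots,J$ gives $S_0\le e\,(S_J+16JQ/m)$. Lemma 2 bounds $S_J$. ∎

**Theorem 1.** *Let $U\in\mathcal U_a$, and let $r_0,\dots,r_T$ be penalties that are all finite at $u\in\mathcal B^\circ$. On every market sequence and for every $\tau\le T$, the reweighted leader (3) satisfies*
$$
\sum_{t=1}^\tau\big(h_t(b_t)-h_t(u)\big)\le2\big(\Psi(u)-\min\Psi\big)+\frac{17n}a\log\Big(1+\frac TM\Big).
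$$

*Proof.* For $\tau=T$, insert Lemma 6 into Lemma 4. The coefficient of $Q$ is
$$
\frac{16eJ}{\kappa m}-\frac\kappa{4J}.
$$
It is nonpositive because $64eJ^2/\kappa^2=2304\,eJ^2/a^2\le m$. Also $e/\kappa\le17/a$.

For $\tau<T$, replace $X_t$ by $\mathbf 1$ and $r_t$ by $0$ for all $t>\tau$. This leaves $b_1,\dots,b_\tau$ unchanged, and the later days contribute zero to the left side. ∎

When the penalty is fixed, all dependence on it can be removed.

**Theorem 2.** *Run **DRF** with $T=2^J$, $J\ge2$, and $a\in(0,1]$. On every sequence of nonnegative, nonzero market vectors, simultaneously for all $U\in\mathcal U_a$, all penalties $r$ and all $\tau\le T$, the best responses (2) are unique and*
$$
\mathbf{Regret}_\tau(U,r)\le3M\log\Big(1+\frac TM\Big)+4M=O\big(a^{-2}\,n\log^3T\big).
$$

*Proof.* Take $r_0=Mr$ and $r_t=r$ for $t\ge1$, so that (2) coincides with (3). Uniqueness follows from Lemma 1.

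For a market vector $X$ let $h^X(b)=-U(\langle b,X\rangle)+r(b)$. Suppose that $h^X(b)$ and $r(b')$ are finite and that $\theta\in(0,1)$. By (1) and the convexity of $r$,
$$
h^X\big((1-\theta)b+\theta b'\big)\le h^X(b)-\log(1-\theta)+\theta\big(r(b')-r(b)\big).\tag{8}
$$
If $b$ minimizes a finite sum of functions $h^X$, then summing (8) and letting $\theta\downarrow0$ shows that $r(b)\le r(b')+1$.

Let $u^*$ minimize $\sum_{t=1}^\tau h_t$, and let $o\in\mathcal B^\circ$ minimize $\Psi=\sum_{s\le0}h^{X_s}$. The preceding observation applies to both, so $|r(u^*)-r(o)|\le1$.

Put $\theta=M/(M+T)$ and $u=(1-\theta)u^*+\theta o\in\mathcal B^\circ$. Applying (8) with $b=u^*$ gives
$$
\sum_{t=1}^\tau\big(h_t(u)-h_t(u^*)\big)\le T\log\Big(1+\frac MT\Big)+T\theta\le2M .
$$
Applying it with $b=o$, and with $1-\theta$ in place of $\theta$, gives
$$
\Psi(u)-\Psi(o)\le M\log\frac1\theta+M=M\log\Big(1+\frac TM\Big)+M .
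$$
Combine these with Theorem 1, and use $17n/a\le M$. ∎

The investor with $U=\log$ and $r=0$ is subject to the lower bound of Ordentlich and Cover. So for $a=1$ and $T\ge2n$, no forecaster can improve on Theorem 2 by more than a factor $O(\log^2T)$.

**Corollary 1.** *For each $a\in(0,1]$ there is a deterministic forecaster, not given a horizon, with $\mathbf{Regret}_\tau(U,r)=O(a^{-2}n\log^3\tau)$ for all $\tau\ge2$, all $U\in\mathcal U_a$ and all penalties $r$.*

*Proof.* Run **DRF** afresh on consecutive epochs with $J=2,4,8,\dots$. The total regret is at most the sum of the regrets of the epochs. Each of these is $O(a^{-2}nJ^3)$, and these bounds grow geometrically. The epoch containing day $\tau\ge2$ has $J\le2\log_2\tau$. ∎

The next corollary concerns changing penalties. Here the investor uses the weights through (3), which also involves her own past penalties.

**Corollary 2.** *Let $U=\log$, $a=1$ and $r_0=0$. Let $r_t:\mathcal B\to[0,\lambda]$ be arbitrary penalties, with $r_t$ revealed before trading on day $t$. Then, for every $u\in\mathcal B$, rule (3) satisfies*
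$$
\sum_{t=1}^T\big(h_t(b_t)-h_t(u)\big)\le3M\log\Big(1+\frac{(1+\lambda)T}M\Big)+M .
$$

*Proof.* Let $\theta=M/(M+(1+\lambda)T)$ and $u'=(1-\theta)u+\theta\mathbf 1/n$. Replacing $u$ by $u'$ adds at most $-T\log(1-\theta)+T\theta\lambda\le M$ to the comparator's loss. Since $\mathbf 1/n$ minimizes $\Psi$, we have $\Psi(u')-\min\Psi\le M\log(1/\theta)$. Apply Theorem 1 to $u'$. ∎

## 3 Examples

We first list some investors covered by these results.

- **Sector regularization.** With $a=1$, one forecast serves the penalties $\lambda L^{\mathcal G}_{(\infty,1)}$ for all groupings, overlapping or not, and all $\lambda\ge0$. It also serves all exposure caps that admit a strictly positive portfolio, and all quadratic risk models $b^\top\Sigma b$ with $\Sigma\succeq0$.

- **Loss aversion.** For $\gamma\ge0$, the utility $U(z)=(\log z-\gamma\max\{1-z,0\})/(1+\gamma)$ charges extra for losing days. It belongs to $\mathcal U_a$ whenever $a\le1/(1+\gamma)$.

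- **Factor neutrality.** Suppose that relative prices never exceed $2$. A collateralized one-day short position in stock $i$ is then an additional asset with relative price $2-x_i$. Neutrality to given loadings $\ell_1,\dots,\ell_n$ is the constraint $\sum_i\ell_i(b_i-b_{n+i})=0$, which the uniform portfolio satisfies. One forecast on the $2n$ assets therefore serves every choice of loadings.

- **Ensembles with changing groupings.** Let the columns of $P_t$ be the portfolios proposed by $d$ base algorithms, and let $\mathcal G_t$ be the grouping announced for day $t$. Take $P_t^\top X_t$, assumed nonzero, as the market vector, and put $r_t(b)=\lambda L^{\mathcal G_t}_{(\infty,1)}(P_tb)$. Corollary 2 gives regret $O(d\log^2T\,\log((1+\lambda)T))$ against the best fixed ensemble.

Our last example shows that Theorem 2 is not just an effect of the large value of $m$. As in Zimmert et al. [2022], the market steers the investor close to many faces of the simplex and surprises her at each one.

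**Proposition 1.** *Let $k$ be sufficiently large, $N=2^k$, $n=2k+3$ and $T=3N^7+N$. Run Algorithm 1 with $q=1$ and any integer $m\ge1$. There are a market sequence and a polytope $K\subseteq\mathcal B$ meeting $\mathcal B^\circ$ such that the log-utility investor constrained to $K$ has regret at least $\sqrt N/(16k)\ge T^{1/15}$.*

*Proof.* If $m>\sqrt N$, take $K=\mathcal B$ and $X_t=e_1$ for all $t$. The investor's weight on stock 1 is $(m+t-1)/(mn+t-1)$. This is at most $1/e$ on the first $\lceil\sqrt N\rceil$ days, so her regret is at least $\sqrt N$. From now on let $m\le\sqrt N$.

*The polytope.* For $j=1,\dots,N$ let $\theta_j=\arctan\sqrt{1+j/N}$. Distinct angles differ by at least $1/(9N)$. Define a portfolio $v_j$ as follows. Its first two coordinates are $\frac14\cos\theta_j$ and $\frac14\sin\theta_j$, and the third brings their sum to $\frac12$. The other $2k$ stocks form $k$ pairs, and $v_j$ puts $1/(2k)$ on one stock from each pair, with a different selection for each $j$. Every positive coordinate of $v_j$ is at least $1/(2k)$. Let $K$ be the convex hull of the $v_j$.

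*The market.* Let $Y_j$ be the indicator vector of the $k$ stocks that $v_j$ does not hold. Then $\langle v_j,Y_j\rangle=0$, and $\langle v_j,Y_i\rangle\ge1/(2k)$ for $i\ne j$. The market plays $e_1$ for $N^7$ days and $e_2$ for $N^7$ days. Then, for $j=1,\dots,N$, it plays $e_2$ for $N^6$ days followed by $Y_j$ once.

*Reduction to single days.* The investor minimizes $F_t(b)=-\sum_{s\le t-1}\log\langle b,X_s\rangle$ over $K$. Put $\zeta_t=F_{t+1}(b_t)-\min_KF_{t+1}\ge0$. Telescoping gives
$$
\sum_tf_t(b_t)=\sum_t\zeta_t+\min_KF_{T+1}-\min_KF_1\ge\sum_t\zeta_t+\min_K\sum_tf_t .
$$
It therefore suffices to show that $\zeta_t\ge1/(16km)$ on each of the $N$ days with $X_t=Y_j$.

*The investor is near $v_j$.* On such a day, write $b_t=b(\xi_*)$, where
$$
b(\xi)=(1-\xi)v_j+\xi\sum_{i\ne j}\mu_iv_i
$$
and $\mu$ is a probability vector. Since $b_t\in\mathcal B^\circ$, we have $\xi_*\in(0,1]$. The function $g(\xi)=F_t(b(\xi))$ is minimized at $\xi_*$, so $g'(\xi_*)\le0$.

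The real days with $e_1$ and $e_2$ number at least $2N^7$ and occur in the ratio $\cos^2\theta_j:\sin^2\theta_j$. Their contribution to $g$ is convex, and its derivative at $0$ is at least
$$
2N^7\sum_{i\ne j}\mu_i\big(1-\cos(\theta_i-\theta_j)\big)=\Omega(N^5).
$$
There are at most $mn+N\le2N$ other terms, each with derivative at least $-1/\xi$. Hence $\xi_*=O(N^{-4})$. In particular $\xi_*<\frac14$ and $g'(\xi_*)=0$.

*The cost of the surprise.* Let $\xi\in[\xi_*,2\xi_*]$. The $km$ fictitious days with $\langle v_j,X_s\rangle=0$ each contribute $1/\xi^2$ to $g''(\xi)$. Every other day has $\langle b(\xi),X_s\rangle\ge1/(4k)$ and contributes at most $16k^2$. Thus, for large $k$,
$$
\xi_*^2\,g''(\xi)\le km+16k^2(T+mn)\,\xi_*^2\le2km .
$$
Also $f_t(b(\xi))$ equals $-\log\xi$ plus a constant. Comparing $b_t$ with $b((1+y)\xi_*)$ for $y=1/(4km)$ gives
$$
\zeta_t\ge\log(1+y)-kmy^2\ge\frac1{16km}.
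$$
∎

## 4 Conclusions

For logarithmic and comparable utilities, learning an adversarial market can be separated from controlling risk. One reweighted empirical distribution serves all closed convex penalties that admit a strictly positive portfolio. The mechanism is that any motion of an investor's optimum earns a rebate from the weights, and the rebate covers the instability that the motion causes. The forecaster need not know where the investor is or when she moves.

The result has limits. The constants are large, so the bound is informative only over very long horizons. The forecast stores the whole history, best responses are assumed exact, and transaction costs are ignored. We also do not know whether the factor $\log^2T$ is a real price of serving all penalties at once, or whether some forecast achieves $O(n\log T)$.
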